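\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}

\newcommand{\Prob}{{\mathsf{P}}}
\newcommand{\SINE}{{\mathscr S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oS}{\overline{S}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[A short proof of convergence rates in Soshnikov's theorem]
{A Short Proof of Convergence Rates\\ in the Soshnikov Central Limit
Theorem\\ for the Sine Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\in\dot H_{1/2}(\R)$ be real and non-constant, with bounded Hilbert
transform. Under the sine process, the centred additive functional of
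$f(\,\cdot\,/R)$ is shown to lie within total variation distance
$c(f)/\sqrt R$ of its Gaussian limit if $f\in\dot H_1$, and within $c(f)/R$
if $f\in\dot H_{3/2}$. Bufetov's Kolmogorov--Smirnov bounds $c(f)/\log R$ and
$c(f)/R$ follow. The constants are explicit and, necessarily, also involve the
limit variance. The proof rests on one integration by parts and a variance
computation; the Borodin--Okounkov--Geronimo--Case formula is not used.
\end{abstract}

\maketitle

Consider the orthogonal projection $P$ of $L_2(\R)$ onto the functions whose
Fourier transform $\widehat f(\xi)=\int e^{-i\xi x}f(x)\,dx$ vanishes outside
$[-\pi,\pi]$. Its kernel is
\[
 \SINE(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)},
\]
and the sine process $\Prob_\SINE$ is the point process with correlation
functions $\det(\SINE(x_i,x_j))$. A real, bounded, compactly supported Borel
function $f$ gives rise to the additive functional $S_f(X)=\sum_{x\in X}f(x)$
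and to its centred version $\oS_f=S_f-\E S_f$. We write $\|\oS_f\|$ for the
norm in $L_2(\Prob_\SINE)$ and identify a function with the operator of
multiplication by it. In Fourier variables this operator has the kernel
$\widehat f(\xi-\eta)/2\pi$, so the usual formula for the variance reads
\begin{equation}\label{eq:var}
 \|\oS_f\|^2=\|(1-P)fP\|_{HS}^2
 =\frac1{4\pi^2}\int_\R\min(|\xi|,2\pi)\,|\widehat f(\xi)|^2\,d\xi .
\end{equation}
With the notation
\[
 \|f\|_{\dot H_s}^2=\int_\R|\xi|^{2s}|\widehat f(\xi)|^2\,d\xi,\qquad
 \sigma(f)=\frac{\|f\|_{\dot H_{1/2}}}{2\pi},
\]
it gives
\begin{equation}\label{eq:varbounds}
 \|\oS_f\|\le\|f\|_{L_2},\qquad \|\oS_f\|\le\sigma(f).
\end{equation}
By continuity, $\oS_f$ is therefore defined for real $f$ in $L_2$, and also in
the completion $\dot H_{1/2}$ of $C_c^\infty(\R)$ in the norm
$\|\cdot\|_{\dot H_{1/2}}$. For $f\in\dot H_{1/2}$ we write $f\in\dot H_s$ if
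$\|f\|_{\dot H_s}<\infty$.

\begin{Theorem}\label{thm:clt}
Let $f\in\dot H_{1/2}$ be real. As $R\to\infty$, the law of
$\oS_{f(\,\cdot\,/R)}$ tends weakly to $\mathcal N(0,\sigma(f)^2)$.
\end{Theorem}

This is the Central Limit Theorem of Soshnikov~\cite{Soshnikov}; for the
present class of functions see Bufetov~\cite{Bufetov-mult,Bufetov-speed}. We
measure the error in it by the total variation distance
\[
 d_{TV}(\mu,\nu)=\sup_\phi\Bigl|\int\phi\,d\mu-\int\phi\,d\nu\Bigr|,
\]
where $\phi$ runs over continuous functions $\R\to[0,1]$; a random variable in
place of a measure stands for its law. This distance equals the supremum of
$|\mu(A)-\nu(A)|$ over Borel sets $A$. It thus dominates the
Kolmogorov--Smirnov distance $d_{KS}$, in which $A$ is a half-line.

As in~\cite{Bufetov-speed}, let $\mathring f$ be the function with Fourier
transform $-\sgn(\xi)\widehat f(\xi)$, so that $i\mathring f$ is the Hilbert
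transform of $f$. Elements of $\dot H_{1/2}$ are functions modulo constants,
and any representative of $\mathring f$ may be used in the theorems below. Put
\[
 C(f)=\frac{\sigma(f)+\|\mathring f\|_{L_\infty}}{\sigma(f)^2}.
\]

\begin{Theorem}\label{thm:H1}
Let $f\in\dot H_{1/2}\cap\dot H_1$ be real, with $\sigma=\sigma(f)>0$ and
$\mathring f\in L_\infty$. For every $R>0$,
\[
 d_{TV}\bigl(\oS_{f(\,\cdot\,/R)},\mathcal N(0,\sigma^2)\bigr)
 \le C(f)\,\frac{\|f\|_{\dot H_1}}{\sqrt R}.
\]
\end{Theorem}

Half a derivative more gives the rate $1/R$. This covers the class
$\mathcal{HL}(\delta)$ of~\cite{Bufetov-speed}, which consists of the
holomorphic functions $F$ on $\{|\im z|<\delta\}$ with finite norm
\[
 \|F\|_{\mathcal{HL}(\delta)}=\sup_{|\im z|<\delta}|F(z)|
 +\sup_{|y|<\delta}\|F'(\,\cdot+iy)\|_{L_2}.
\]

\begin{Theorem}\label{thm:H32}
Let $f\in\dot H_{1/2}$ be real, with $\sigma=\sigma(f)>0$. If
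$f\in\dot H_{3/2}$ and $\mathring f\in L_\infty$, then for every $R>0$,
\begin{equation}\label{eq:H32}
 d_{TV}\bigl(\oS_{f(\,\cdot\,/R)},\mathcal N(0,\sigma^2)\bigr)
 \le C(f)\,\frac{\|f\|_{\dot H_{3/2}}}{R}.
\end{equation}
In particular, if $\mathring f\in\mathcal{HL}(\delta)$ for some $\delta>0$ and
$M=\|\mathring f\|_{\mathcal{HL}(\delta)}$, then
\begin{equation}\label{eq:holom}
 d_{TV}\bigl(\oS_{f(\,\cdot\,/R)},\mathcal N(0,\sigma^2)\bigr)
 \le\sqrt{\frac{2\pi}{\delta}}\cdot\frac{M(\sigma+M)}{\sigma^2}\cdot\frac1R.
\end{equation}
\end{Theorem}

Theorems~2 and~3 of~\cite{Bufetov-speed} give $d_{KS}\le c(f)/\log R$ under
the assumptions of Theorem~\ref{thm:H1}, and $d_{KS}\le c(f)/R$ under those
of~\eqref{eq:holom}. The latter constant is stated there to depend on $\delta$
and $M$ only. That statement has to be read with the variance normalized, say
$\sigma=1$, and then it follows from~\eqref{eq:holom}. Without a normalization
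no such constant exists, as the remark after the proofs shows.

The argument of~\cite{Bufetov-speed} starts from the
Borodin--Okounkov--Geronimo--Case formula~\cite{BO,GC} and its scaling
limit~\cite{Bufetov-mult}, estimates a Fredholm determinant of Hankel
operators, and applies Esseen's inequality. We replace these steps by a direct
proof that the distance to the Gaussian law is controlled by two variances.

\begin{Proposition}\label{prop:main}
Let $f$ be real, with $f,f'\in L_2$ and $\sigma=\sigma(f)>0$, and let
$h=i\mathring f\in L_2$ be its Hilbert transform. Then
\[
 d_{TV}\bigl(\oS_f,\mathcal N(0,\sigma^2)\bigr)
 \le\frac{\sigma\|\oS_{f'}\|+\|\oS_{hf'}\|}{\pi\sigma^2}.
\]
\end{Proposition}

Two well-known ideas enter the proof. One is Stein's method~\cite{Stein},
which has been applied to linear statistics of random matrices and
$\beta$-ensembles in, among others, \cite{Fulman,DS,Webb,LLW,AHMP}. The other
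is integration by parts along the vector field $h$, that is, the loop equation
of Johansson~\cite{Johansson}; its circular form is used by
Lambert~\cite{Lambert}. The laborious term in the loop equation is a sum over
pairs of particles, which in~\cite{Lambert} is handled by rigidity estimates.
Here we differentiate a determinant whose square is the density, and the sum
over pairs never appears. It suffices to estimate the one-particle operator
\[
 B\varphi=f\varphi-\frac1{2\pi}\,(2h\varphi'+h'\varphi).
\]
Its two terms cancel at the frequencies $\pm\pi$. This is the relation between
density and current at the Fermi points that is familiar from
bosonization~\cite{Tomonaga}, and the first lemma makes it quantitative.

\begin{Lemma}\label{lem:B}
In the setting of Proposition~\ref{prop:main}, the operator $BP$ is
Hilbert--Schmidt, and $\|(1-P)BP\|_{HS}\le\|\oS_{f'}\|/2\pi$.
\end{Lemma}

\begin{proof}
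We have $f,h,h'\in L_2$ and $\|uP\|_{HS}=\|u\|_{L_2}$, and differentiation
maps the range of $P$ boundedly into itself. This gives the first claim. Since
$\widehat h(\xi)=-i\sgn(\xi)\widehat f(\xi)$, the kernel of $B$ in Fourier
variables is
\[
 \frac{\widehat f(\xi-\eta)}{2\pi}\cdot
 \frac{2\pi-(\xi+\eta)\sgn(\xi-\eta)}{2\pi}.
\]
The operator $(1-P)BP$ corresponds to the region $|\eta|\le\pi<|\xi|$. If
$\xi>\pi$, the second numerator satisfies
\[
 |(\pi-\eta)-(\xi-\pi)|\le(\pi-\eta)+(\xi-\pi)=|\xi-\eta|.
\]
The same bound holds for $\xi<-\pi$, as the numerator is invariant under
$(\xi,\eta)\mapsto(-\xi,-\eta)$. So the kernel of $(1-P)BP$ is dominated in
absolute value by that of $(1-P)f'P/2\pi$, and~\eqref{eq:var} applies.
\end{proof}

We shall integrate by parts with finitely many particles. Let
$\varphi_1,\varphi_2,\dots$ enumerate the functions $\SINE(\,\cdot\,,m)$,
$m\in\mathbb Z$, which form a real orthonormal basis of the range of $P$. Let
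$P_n$ be the projection with kernel
$K_n(x,y)=\sum_{k\le n}\varphi_k(x)\varphi_k(y)$. By Parseval's identity,
$K_n\to\SINE$ pointwise and $K_n(x,x)\le1$. Write
$u_1\wedge\dots\wedge u_n$ for the function $\det(u_k(x_j))/\sqrt{n!}$ on
$\R^n$, and put
\[
 \Psi=\varphi_1\wedge\dots\wedge\varphi_n .
\]
Then $\Psi^2$ is the probability density of the $n$-point determinantal
process with kernel $K_n$. We denote its expectation by $\E_n$. For an
operator $A$ in one variable, let $A^{(n)}$ be the sum of its $n$ copies
acting in $x_1,\dots,x_n$, and set
\[
 \Delta_n(A)=\bigl\|A^{(n)}\Psi-\langle A^{(n)}\Psi,\Psi\rangle\Psi
 \bigr\|_{L_2(\R^n)}.
\]
For multiplication by a real function $u$, the quantity $\Delta_n(u)$ is the
standard deviation of $S_u$ under $\E_n$. The next lemma is standard; its first
part says that the variance formula remains true for general operators.

\begin{Lemma}\label{lem:finite}
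\textup{(i)} If $AP$ is Hilbert--Schmidt, then
\[
 \Delta_n(A)=\|(1-P_n)AP_n\|_{HS}\longrightarrow\|(1-P)AP\|_{HS}
 \quad\text{as }n\to\infty.
\]
\textup{(ii)} For real $u\in L_2$, the law of $S_u-\E_nS_u$ under $\E_n$ tends
weakly to the law of $\oS_u$ under $\Prob_\SINE$.
\end{Lemma}

\begin{proof}
(i) Put $\psi_k=(1-P_n)A\varphi_k$, and let $\Psi_k$ be obtained from $\Psi$
by replacing $\varphi_k$ with $\psi_k$. The determinant is multilinear and
alternating, so
\[
 A^{(n)}\Psi=\sum_{k=1}^n\varphi_1\wedge\dots\wedge A\varphi_k\wedge\dots
 \wedge\varphi_n
 =\sum_{k=1}^n\langle A\varphi_k,\varphi_k\rangle\,\Psi+\sum_{k=1}^n\Psi_k .
\]
The inner product of $u_1\wedge\dots\wedge u_n$ and
$v_1\wedge\dots\wedge v_n$ is $\det(\langle u_i,v_j\rangle)$. Hence
$\Psi,\Psi_1,\dots,\Psi_n$ are pairwise orthogonal and
$\|\Psi_k\|=\|\psi_k\|$, which proves the equality. The convergence holds
because $AP_n=(AP)P_n$, the operator $AP$ is Hilbert--Schmidt, and $P_n\to P$
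strongly.

(ii) If $u$ is bounded and compactly supported, then
$\E_nS_u=\int u(x)K_n(x,x)\,dx$ and
\[
 \E_ne^{itS_u}=\sum_{k\ge0}\frac1{k!}\int_{\R^k}
 \prod_{j=1}^k\bigl(e^{itu(x_j)}-1\bigr)\,
 \det\bigl(K_n(x_j,x_l)\bigr)_{j,l=1}^k\,dx .
\]
The determinants lie in $[0,1]$ by Hadamard's inequality, so dominated
convergence gives the claim. It extends to $u\in L_2$
by~\eqref{eq:varbounds} and the uniform bound
$\Delta_n(u)\le\|uP\|_{HS}=\|u\|_{L_2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Neither side changes when $f$ is multiplied by a positive constant, so let
$\sigma=1$. The function $h$ is real, and it is bounded since $h,h'\in L_2$.
Thus $w=-hf'/2\pi$ belongs to $L_1\cap L_2$, and by Plancherel's theorem
\begin{equation}\label{eq:mean}
 \E_nS_w=\int w(x)K_n(x,x)\,dx\longrightarrow\int w\,dx
 =\frac1{4\pi^2}\int|\xi|\,|\widehat f(\xi)|^2\,d\xi=1.
\end{equation}

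Put $W=S_f-\E_nS_f$. By the definition of $B$,
\[
 \Psi\,B^{(n)}\Psi=S_f\Psi^2-\frac1{2\pi}\sum_{j=1}^n
 \frac{\partial}{\partial x_j}\bigl(h(x_j)\Psi^2\bigr).
\]
Multiply this by $g(W)$, where $g\in C^1(\R)$ and $g,g'$ are bounded, and
integrate by parts. All terms are integrable because
$f'\varphi_k,h'\varphi_k,\varphi_k'\in L_2$, and there are no boundary terms
because the $\varphi_k$ vanish at infinity. We get
\[
 \langle B^{(n)}\Psi,g(W)\Psi\rangle=\E_n\bigl[S_f\,g(W)-S_w\,g'(W)\bigr].
\]
The case $g=1$ shows that $\langle B^{(n)}\Psi,\Psi\rangle=\E_nS_f$.
Subtracting $\E_nS_f\cdot\E_ng(W)$ from both sides and applying the
Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:ibp}
 \bigl|\E_n\bigl[Wg(W)-S_w\,g'(W)\bigr]\bigr|
 \le\|g\|_{L_\infty}\,\Delta_n(B).
\end{equation}

Now take a continuous $\phi\colon\R\to[0,1]$, and let $\gamma$ be its mean
under $\mathcal N(0,1)$. Stein's equation $g'(x)-xg(x)=\phi(x)-\gamma$ has the
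solution
\[
 g(x)=e^{x^2/2}\int_{-\infty}^x(\phi(y)-\gamma)e^{-y^2/2}\,dy
 =-e^{x^2/2}\int_x^{\infty}(\phi(y)-\gamma)e^{-y^2/2}\,dy.
\]
These formulas give
$|g(x)|\le\int_0^\infty e^{-|x|t-t^2/2}\,dt\le\min(2,1/|x|)$, and the equation
then gives $|g'|\le2$. By~\eqref{eq:ibp},
\begin{align*}
 |\E_n\phi(W)-\gamma|&=\bigl|\E_n[g'(W)-Wg(W)]\bigr|
 \le2\Delta_n(B)+2\,\E_n|S_w-1|\\
 &\le2\Delta_n(B)+2\Delta_n(w)+2|\E_nS_w-1|.
\end{align*}
Let $n\to\infty$. Lemmas~\ref{lem:B} and~\ref{lem:finite} together
with~\eqref{eq:mean} yield
\[
 |\E\phi(\oS_f)-\gamma|\le2\|(1-P)BP\|_{HS}+2\|\oS_w\|
 \le\frac{\|\oS_{f'}\|+\|\oS_{hf'}\|}{\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H1}]
Passing from $f$ to $f(\,\cdot\,/R)$ preserves $\sigma(f)$ and $C(f)$ and
multiplies $\|f\|_{\dot H_s}$ by $R^{1/2-s}$. We may therefore take $R=1$. If
$f,\mathring f\in L_2$, then Proposition~\ref{prop:main} and the first
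inequality in~\eqref{eq:varbounds} give
\[
 d_{TV}\bigl(\oS_f,\mathcal N(0,\sigma^2)\bigr)
 \le\frac{C(f)}{\pi}\,\|f'\|_{L_2}\le\frac{C(f)}2\,\|f\|_{\dot H_1}.
\]

In general, apply this bound to
\[
 f_a(x)=f(x)-\frac1{2a}\int_{-a}^af(x+t)\,dt,\qquad
 \widehat{f_a}(\xi)=\Bigl(1-\frac{\sin a\xi}{a\xi}\Bigr)\widehat f(\xi).
\]
The multiplier is bounded by $\min(2,a|\xi|)$ and tends to $1$ for $\xi\ne0$
as $a\to\infty$. Hence $f_a\in L_2$, and $f_a\to f$ in every $\dot H_s$ that
contains $f$. The same averaging formula expresses $\mathring f_a\in L_2$
through $\mathring f$, so
$\|\mathring f_a\|_{L_\infty}\le2\|\mathring f\|_{L_\infty}$ and
$\limsup C(f_a)\le2C(f)$. Finally, $\oS_{f_a}\to\oS_f$ in mean square
by~\eqref{eq:varbounds}, and $d_{TV}$ is by its definition lower
semicontinuous under weak convergence of both arguments. Letting $a\to\infty$
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H32}]
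By the scaling and approximation just used, it suffices to
prove~\eqref{eq:H32} for $R=1$ and $f,\mathring f\in L_2$, with $C(f)/2$ in
place of $C(f)$. The Cauchy--Schwarz inequality gives
$\|h'\|_{L_2}^2=\|f'\|_{L_2}^2\le\sigma\|f\|_{\dot H_{3/2}}$. By Plancherel's
theorem and Hardy's inequality, respectively,
\[
 \|u\|_{\dot H_{1/2}}^2=\iint\Bigl|\frac{u(x)-u(y)}{x-y}\Bigr|^2dx\,dy,
 \qquad
 \int\Bigl|\frac{h(x)-h(y)}{x-y}\Bigr|^2dx\le4\|h'\|_{L_2}^2
\]
for all $u\in L_2$ and $y\in\R$. For $u=hf'$ we split $u(x)-u(y)$ as
$h(x)(f'(x)-f'(y))+(h(x)-h(y))f'(y)$ and obtain
\[
 \|hf'\|_{\dot H_{1/2}}
 \le\|h\|_{L_\infty}\|f\|_{\dot H_{3/2}}+2\|f'\|_{L_2}^2
 \le\bigl(\|h\|_{L_\infty}+2\sigma\bigr)\|f\|_{\dot H_{3/2}}.
\]
Proposition~\ref{prop:main} and the second inequality in~\eqref{eq:varbounds}
now give, as required,
\[
 d_{TV}\bigl(\oS_f,\mathcal N(0,\sigma^2)\bigr)
 \le\frac{3\sigma+\|h\|_{L_\infty}}{2\pi^2\sigma^2}\,\|f\|_{\dot H_{3/2}}
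 \le\frac{C(f)}2\,\|f\|_{\dot H_{3/2}}.
\]

To deduce~\eqref{eq:holom}, let $F=\mathring f\in\mathcal{HL}(\delta)$. For
$0<r<\delta$, Cauchy's formula
$F''(t)=\frac1{2\pi r}\int_0^{2\pi}F'(t+re^{i\theta})e^{-i\theta}\,d\theta$
shows that $\|F''\|_{L_2}\le M/r$. Therefore
\[
 \|f\|_{\dot H_{3/2}}^2=\|F\|_{\dot H_{3/2}}^2
 \le2\pi\|F'\|_{L_2}\|F''\|_{L_2}\le\frac{2\pi M^2}{\delta}.
\]
Since also $\|F\|_{L_\infty}\le M$, the bound~\eqref{eq:H32}
implies~\eqref{eq:holom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Theorem~\ref{thm:H1} applies to all non-zero real $u\in C_c^\infty(\R)$. These
are dense among the real elements of $\dot H_{1/2}$, and
$\|\oS_{f(\,\cdot\,/R)}-\oS_{u(\,\cdot\,/R)}\|\le\sigma(f-u)$ for every $R$.
\end{proof}

\begin{Remark}
The constant in~\eqref{eq:holom} cannot be made independent of $\sigma$, even
for $d_{KS}$. Let $u(x)=e^{-x^2}$. By~\eqref{eq:var} we have
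$\|\oS_u\|<\sigma(u)$, so $d=d_{KS}(\oS_u,\mathcal N(0,\sigma(u)^2))$ is
positive. As $\widehat u$ is Gaussian, $\mathring u$ belongs to every space
$\mathcal{HL}(\delta)$. Fix $\delta$, take any $N>1$, and choose
$\varepsilon>0$ so that $f(x)=\varepsilon u(Nx)$ has $M=1$. At $R=N$ the
Kolmogorov--Smirnov distance for $f$ equals $d$, whatever $N$ is. It therefore
admits no bound of the form $c(\delta,M)/R$.
\end{Remark}

Related rates of convergence are due to Gorbunov~\cite{Gorbunov} for the Bessel
process. For the sine-$\beta$ process with $\beta<2$, see Bufetov and
Gorbunov~\cite{BG} and the references there.

\begin{thebibliography}{99}

\bibitem{AHMP} J.~Angst, R.~Herry, D.~Malicet, G.~Poly, \emph{Sharp total
variation rates of convergence for fluctuations of linear statistics of
$\beta$-ensembles}, preprint, 2024.

\bibitem{BO} A.~Borodin, A.~Okounkov, \emph{A Fredholm determinant formula for
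Toeplitz determinants}, Integral Equations Operator Theory \textbf{37} (2000),
386--396.

\bibitem{Bufetov-mult} A.~I.~Bufetov, \emph{The expectation of a
multiplicative functional under the sine-process}, arXiv:2412.20902.

\bibitem{Bufetov-speed} A.~I.~Bufetov, \emph{The speed of convergence with
respect to the Kolmogorov--Smirnov metric in the Soshnikov Central Limit
Theorem for the sine-process}, arXiv:2412.20910.

\bibitem{BG} A.~I.~Bufetov, S.~M.~Gorbunov, \emph{Asymptotics of expectations
of multiplicative functionals and lower bounds on the rate of convergence in
the Central Limit Theorem for the sine-$\beta$ process}, arXiv:2612.49612.

\bibitem{DS} C.~D\"obler, M.~Stolz, \emph{A quantitative central limit theorem
for linear statistics of random matrix eigenvalues}, arXiv:1205.5403.

\bibitem{Fulman} J.~Fulman, \emph{Stein's method, heat kernel, and traces of
powers of elements of compact Lie groups}, Electron. J. Probab. \textbf{17}
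(2012).

\bibitem{GC} J.~S.~Geronimo, K.~M.~Case, \emph{Scattering theory and
polynomials orthogonal on the unit circle}, J. Math. Phys. \textbf{20} (1979),
299--310.

\bibitem{Gorbunov} S.~M.~Gorbunov, \emph{Speed of convergence in the Central
Limit Theorem for the determinantal point process with the Bessel kernel},
arXiv:2403.16219.

\bibitem{Johansson} K.~Johansson, \emph{On fluctuations of eigenvalues of
random Hermitian matrices}, Duke Math. J. \textbf{91} (1998), 151--204.

\bibitem{Lambert} G.~Lambert, \emph{Mesoscopic central limit theorem for the
circular $\beta$-ensembles and applications}, arXiv:1902.06611.

\bibitem{LLW} G.~Lambert, M.~Ledoux, C.~Webb, \emph{Quantitative normal
approximation of linear statistics of $\beta$-ensembles}, Ann. Probab.
\textbf{47} (2019), 2619--2685.

\bibitem{Soshnikov} A.~Soshnikov, \emph{The central limit theorem for local
linear statistics in classical compact groups and related combinatorial
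identities}, Ann. Probab. \textbf{28} (2000), 1353--1370.

\bibitem{Stein} C.~Stein, \emph{A bound for the error in the normal
approximation to the distribution of a sum of dependent random variables},
Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol.~2, 1972, 583--602.

\bibitem{Tomonaga} S.~Tomonaga, \emph{Remarks on Bloch's method of sound waves
applied to many-fermion problems}, Progr. Theoret. Phys. \textbf{5} (1950),
544--569.

\bibitem{Webb} C.~Webb, \emph{Linear statistics of the circular
$\beta$-ensemble, Stein's method, and circular Dyson Brownian motion},
Electron. J. Probab. \textbf{21} (2016), no.~25.

\end{thebibliography}
\end{document}
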